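# On the Delay of LRU Cache Networks over Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of LRU caches are hard to analyze, so their delay is often estimated through static content placements. Jin et al. derived delay scaling laws in this way, together with an idealized lower bound called LBND. We ask whether LBND also limits the replacement policies that those placements represent. We keep their model of shortest-path routing, uniformly random servers and independent requests from uniformly random nodes. Caches run LRU, FIFO or random replacement and immediately store every content that they miss.

On two families of random graphs, we determine the delay up to an additive constant for every popularity distribution and cache size. First, on Erdős–Rényi graphs of mean degree $\lambda\ln n$ with fixed $\lambda>1$, equal-sized caches are within $O(1)$ hops of the best online scheme with the same total memory. The delay is bounded for every Zipf exponent $\alpha>1$. In contrast, with constant cache size and $\Theta(n)$ contents, LBND diverges for $\alpha\le2$. Second, on random regular graphs of fixed degree at least three, equal-sized caches lose an additional explicit term, at most logarithmic in the optimal delay. No cache sizing chosen independently of the server locations reduces this loss by more than $O(1)$.

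## I. Introduction

### A. Motivation

In a cache network, a request travels toward the server of its content and stops at the first copy. Each cache is fed by the misses of other caches, and on a general graph these dependencies form cycles. Jin et al. [1] avoid this difficulty by studying static placements, which they propose as approximations of policies such as LRU (Least-Recently-Used).

Their benchmark, LBND, lays out the contents along each route in order of popularity. With caches of size $s$, the $i$-th content is then found after $\min\{\lceil i/s\rceil,d\}$ steps on a route of length $d$. In their case study of random graphs, LBND is bounded only when the Zipf exponent exceeds 2.

LBND is a valid bound for placements that ignore where the servers are. An LRU cache is never told these locations either, but they shape the traffic that it sees. This leads to our question: *on random graphs, does LRU obey LBND, and how much could any placement, sizing or routing improve on it?*

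### B. Our Contribution

Let $r$ be the branching factor of the graph, $n$ its number of nodes, and $p_i$ the content popularities. The answer is expressed through a truncated entropy,

$$\Phi(s)=\sum_i p_i\,\phi(sp_i),\qquad \phi(y)=\min\{\log_r n,\ \max\{0,\log_r(1/y)\}\}. \tag{1}$$

The following results hold for LRU, FIFO and random replacement in the model of Section III, with high probability over the graph.

***C1. Delay law: Homogeneous per-node cache size.*** On Erdős–Rényi (ER) graphs of mean degree $r=\lambda\ln n$ with fixed $\lambda>1$, the delay is $\Phi(s)+O(1)$. An online scheme with the same total memory gains at most $O(1)$ hops. This is so even if it knows the popularities, sizes the caches freely and routes to the nearest copy. The upper bound extends to every sequence of at least $ns$ requests that is fixed independently of the servers.

***C2. Delay law: Heterogeneous per-node cache size.*** On random $(r+1)$-regular graphs with fixed $r\ge2$, the optimum is again $\Phi(s)+O(1)$. The replacement policies with equal sizes have delay

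$$\Phi\Big(\frac{s}{2+\Phi(s)}\Big)+O(1).$$

The lower bound in this law holds for every division of the cache budget that does not depend on the server locations.

The proofs treat the actual network dynamics and make no independence approximation.

## II. Related Work

Most analyses of replacement in cache networks rely on approximations, such as a characteristic time [2], [3] or independent miss streams [4], [5]. The network calculus of [6] gives worst-case flow bounds for LRU on arbitrary topologies. The authors of [7] show that LRU with path replication can be arbitrarily suboptimal on weighted networks. The waste caused by leaving a copy at every hop motivates the policy studied in [8].

Entropy laws for *optimized placements* are known in peer-to-peer systems, and these are the closest earlier results. Tewari and Kleinrock [9] identify entropy minus the logarithm of the cache size as the optimal search distance, on ER graphs and under prefix routing. In [10] they find that LRU yields nearly proportional replication in their peer-to-peer model. Proactive replication in structured overlays is optimized in [11], [12]. We therefore do not claim the form of the optimum $\Phi(s)$ as new. Our contribution is the pair of matching bounds for interacting on-path caches, for which we know no earlier proof.

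We borrow two tools. Lemma 4.3 is a special case of the paging bounds of Sleator and Tarjan [13] and Raghavan and Snir [14]. The scores in Section IV-D resemble rendezvous hashing [15], with the random server location serving as the hash value.

## III. System Model and Problem Statement

### A. Model

***Network and content servers.*** The network is a connected graph on $n$ nodes. The catalog $\mathcal C=\{c_1,c_2,\dots\}$ is finite. The server of $c_i$ is at node $w_i$, and the $w_i$ are independent and uniform.

***Content requests and routing.*** Before the servers are placed, each ordered pair of nodes is assigned a shortest path, called its *route*. Ties are broken arbitrarily. Unless stated otherwise, requests are independent. Each has a uniform origin $u$ and, independently, asks for $c_i$ with probability $p_i>0$.

The request follows the route $v_0=u,v_1,\dots,v_d=w_i$. It stops at the first $v_k$ with $k<d$ whose cache holds $c_i$. If there is none, the server answers it without using the cache at $v_d$.

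***Caches and policies.*** Node $v$ has $b_v$ slots, where $\sum_v b_v\le ns$ for an integer $s\ge1$. The sizes may depend on the graph, the routes and the popularities, but not on the server locations. Each cache starts full of arbitrary distinct items, which may be dummies that are never requested.

Every cache of positive size that misses stores the content before the next request is issued. It evicts by one of three *replacement policies*:

- **LRU:** the item least recently requested at that cache.
- **FIFO:** the item inserted earliest.
- **RND:** a uniformly random item.

### B. Performance Metric

The delay $X_t$ of the $t$-th request is its number of hops, which equals its number of misses. This differs by at most one from the count used in [1]. The average delay is

$$\Delta=\lim_{N\to\infty}\mathbb E\Big[\frac1N\sum_{t=1}^N X_t\Big].$$

The graph is fixed in this expectation, and the servers are averaged over. The limit exists because, given the servers, the system is a finite Markov chain.

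We compare $\Delta$ with arbitrary *online schemes*. Such a scheme keeps at most $ns$ cached copies anywhere in the network and may rearrange them for free between requests. It knows the popularities, the servers and the past, but not future requests. Each request goes to the nearest copy, counting the server. Let $\Delta^*$ be the infimum of the average delay over these schemes, with $\liminf$ in place of $\lim$. Clearly $\Delta^*\le\Delta$.

We write $d$ for the distance between two independent uniform nodes, $f_\ell=\mathbb P(d=\ell)$ and $\bar d=\mathbb E d$. "With high probability" (w.h.p.) refers to the random graph as $n\to\infty$.

## IV. Homogeneous Per-node Cache Size

### A. Approach

In this section $b_v=s$ for all $v$. A node can carry heavy traffic for a content when the content is popular and its server is unusually close. Since servers are independent, few contents have both properties at the same node. A replacement policy can miss repeatedly on these few contents only if other requests keep evicting them. It therefore suffices to count the other requests, and we may count them as though no other cache existed.

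Let $\mathcal B(v,\ell)$ be the ball of radius $\ell$ around $v$. We assume that for some $r\ge2$ and $A\ge1$,

$$|\mathcal B(v,\ell)|\le Ar^\ell\quad\text{for all } v \text{ and } \ell\ge0. \tag{2}$$

With $\Phi$ as in (1), put

$$R=\log_r n,\qquad x=2+\Phi(s),\qquad \sigma=\mathbb E(d-R)^++\log_rA+3.$$

Directly from (1),

$$\Phi(s)\le\Phi(s/x)\le\Phi(s)+\log_r x\le 2x. \tag{3}$$

Also, $\Phi(s)$ is at most the entropy $H_r(p)=\sum_ip_i\log_r(1/p_i)$.

### B. Main Results

**Theorem 4.1 (Delay under a growth bound).** *Suppose (2) holds, and every cache has size $s$ and runs LRU, FIFO or RND. Then:*

1. $\Phi(s)-\log_rA-4\le\Delta^*\le\Phi(s)+\sigma$.
2. $\Delta\le\Phi(s/x)+2\sigma+4$.
3. *Fix any sequence of $N\ge ns$ requests, with arbitrary origins, independently of the servers. Let $p$ be its empirical content frequencies. Its expected average delay is at most $\Phi(s/x)+2\sigma'+5$, where $\sigma'$ is $\sigma$ with $d$ replaced by the diameter.*

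**Theorem 4.2 (Delay on ER graphs).** *Fix $\lambda>1$ and let $r=\lambda\ln n$. W.h.p. the ER graph with edge probability $r/n$ has the following property. For all routes, popularities and $s\ge1$, caches of size $s$ running LRU, FIFO or RND satisfy*

$$\Delta=\Phi(s)+O(1)=\Delta^*+O(1).$$

*Every sequence as in Theorem 4.1(3) has expected average delay at most $\Phi(s)+O(1)$. The constants depend only on $\lambda$.*

The proofs are in Section IV-D. We first note three consequences for these ER graphs.

*(a)* Knowledge of popularity, cache sizing, coordination and nearest-copy routing are together worth only a bounded number of hops.

*(b)* LRU can beat LBND by an unbounded factor. LBND makes all contents compete for the slots of one path. In the network, requests from one node for different contents follow different paths.

*(c)* The upper bound holds from any initial state once $ns$ requests have been issued. It thus applies to each window of that length, with the window's own frequencies, even when popularity changes over time.

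### C. Application to Zipf Popularity

As in the case study of [1], let $p_i\propto i^{-\alpha}$, $s=\Theta(1)$ and $|\mathcal C|=\Theta(n)$. Table I includes the regular graphs of Section V. The proofs below show that $\bar d=R+O(1)$ in both families.

**Table I.** Delay under Zipf popularity. The last three columns are accurate to $\pm O(1)$.

| | LBND [1] | ER: $\Delta$ and $\Delta^*$ | Regular: $\Delta^*$ | Regular: $\Delta$, equal sizes |
|---|---|---|---|---|
| $\alpha>2$ | $\Theta(1)$ | $O(1)$ | $O(1)$ | $O(1)$ |
| $\alpha=2$ | $\Theta(\log\bar d)$ | $O(1)$ | $O(1)$ | $O(1)$ |
| $1<\alpha<2$ | $\Theta(\bar d^{\,2-\alpha})$ | $O(1)$ | $O(1)$ | $O(1)$ |
| $\alpha=1$ | $(1-o(1))\bar d$ | $\bar d/2$ | $\bar d/2+\log_r\bar d$ | $\bar d/2+2\log_r\bar d$ |
| $0<\alpha<1$ | $(1-o(1))\bar d$ | $\bar d$ | $\bar d$ | $\bar d$ |

*(i) $\alpha>1$:* The entropy is bounded, so $\Phi(s)$ and $\Phi(s/x)$ are bounded by (3).

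*(ii) $\alpha=1$:* Here $1/p_i=i(\ln n+O(1))$ and $\sum_ip_i\ln i=\frac12\ln n+O(1)$. For $b\in\{s,s/x\}$, the truncation in $\Phi(b)$ affects mass $O(\ln\ln n/\ln n)$ and changes each logarithm by $O(\ln\ln n)$. Hence $\Phi(b)=R/2+\log_r((\ln n)/b)+O(1)$, and $x=\Theta(R)$.

*(iii) $\alpha<1$:* We have $0\le R-\phi(sp_i)\le O(1+\ln(|\mathcal C|/i))$, and this bound has bounded mean under $p$.

The LBND entries for $\alpha>1$ are from [1]. For $\alpha\le1$ they follow because the first $O(\log n)$ contents have total popularity $o(1)$.

### D. Proofs of Theorems 4.1 and 4.2

**Lemma 4.3.** *Let a cache of size $s$ run LRU, FIFO or RND on a bounded number of arrivals, which may depend on the past. Fix a set $K$ of $k\le\lceil s/2\rceil$ contents. If at most $a$ arrivals are for contents outside $K$, the expected number of misses is at most*

$$s+\frac{s+1}{s+1-k}\,a\ \le\ s+\Big(1+\frac{2k}{s+1}\Big)a.$$

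***Proof for LRU and FIFO.*** Between two misses on the same content, at least $s$ distinct other contents arrive. So a stretch with $s+1$ misses contains $s+1$ distinct contents, at least $s+1-k$ of them outside $K$. Cut the arrivals into such stretches and a remainder with at most $s$ misses.

***Proof for RND.*** Let $\Psi\in[0,k]$ count the cached members of $K$. A miss in $K$ raises $\Psi$ by at least $(s+1-k)/s$ in conditional expectation. A miss outside $K$ lowers it by at most $k/s$. The expected number of misses in $K$ is therefore at most $k(a+s)/(s+1-k)$. Add $a$ and use $k\le s+1-k$. ∎

***A bound along one route.*** Define

$$U(v,w)=|\mathcal B(v,\operatorname{dist}(v,w))|/n.$$

Take a route $v_0,\dots,v_d=w$ and $y>0$, and let $L=\log_r(ny/A)$. By (2),

$$\sum_{k<d}\min\Big\{1,\frac{U(v_k,w)}{y}\Big\}\le\sum_{\ell=1}^d\min\{1,r^{\ell-L}\}\le\min\{d,\ (d-L)^++3\}.$$

Indeed, the terms with $\ell\le L$ sum to at most 2, and there are at most $(d-L)^++1$ others. Since $d-L=(d-R)+\log_r(1/y)+\log_rA$ and $d\le R+(d-R)^+$, we obtain

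$$\sum_{k<d}\min\Big\{1,\frac{U(v_k,w)}{y}\Big\}\le\phi(y)+(d-R)^++\log_rA+3. \tag{4}$$

***Scores.*** Fix a node $v$ and give $c_i$ the score $Y_i=U(v,w_i)/(sp_i)$. The set $\{w:U(v,w)\le y\}$ is empty or is a ball with at most $yn$ nodes. Hence $\mathbb P(Y_j\le y)\le sp_jy$. As the servers are independent,

$$\mathbb E\big[\#\{j\ne i:Y_j\le y\}\ \big|\ w_i\big]\le sy. \tag{5}$$

***Proof of Theorem 4.1(2) and (3).*** Condition on the sequence of $N$ requests and fix $v$. Among the contents with score at most $1/x$, let $K$ consist of the $\lceil s/2\rceil$ with the smallest scores. Take all of them if there are fewer, and break ties by index. Put $F=1+2|K|/(s+1)\le2$.

Let $a_i$ count the requests for $c_i$ whose route has $v$ as a non-final node. This is a function of $w_i$ alone, and it bounds the number of arrivals of $c_i$ at $v$ whatever the other caches do. Applying Lemma 4.3 conditionally on the servers gives

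$$\mathbb E[\text{misses at }v]\le s+\sum_i\mathbb E\big[a_iF\,\mathbf 1\{c_i\notin K\}\big].$$

Now condition on $w_i$.

- If $Y_i>1/x$, then (5) gives $\mathbb E[\,|K|\mid w_i]\le s/x$. Thus $\mathbb E[F\mid w_i]\le1+2/x$.
- If $Y_i\le1/x$, then $c_i\notin K$ requires $\lceil s/2\rceil$ other scores to be at most $Y_i$. By (5) and Markov's inequality, this has probability at most $2Y_i$. Thus $\mathbb E[F\mathbf 1\{c_i\notin K\}\mid w_i]\le4Y_i\le(x+2)Y_i$.

In both cases,

$$\mathbb E\big[F\mathbf 1\{c_i\notin K\}\mid w_i\big]\le(1+2/x)\min\{1,xY_i\}.$$

Sum over $v$, group the terms by request, and apply (4) with $y=sp_i/x$. If request $t$ asks for $c_{i_t}$ and has route length $d_t$, this gives

$$\mathbb E\sum_{t\le N}X_t\le ns+\Big(1+\frac2x\Big)\sum_{t\le N}\Big(\phi(sp_{i_t}/x)+\mathbb E(d_t-R)^++\log_rA+3\Big).$$

For independent requests, average over the sequence, divide by $N$ and let $N\to\infty$. By (3) and $x\ge2$,

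$$\Delta\le(1+2/x)(\Phi(s/x)+\sigma)\le\Phi(s/x)+2\sigma+4.$$

For a fixed sequence, bound $d_t$ by the diameter and use $ns/N\le1$. ∎

***Proof of Theorem 4.1(1).*** For the upper bound, let each node permanently store the $s$ contents with the smallest scores there. By (5), given $w_i$, a node lacks $c_i$ with probability at most $\min\{1,Y_i\}$. The delay is at most the number of non-final route nodes that lack the content. So (4) gives $\Delta^*\le\Phi(s)+\sigma$.

For the lower bound, condition on the servers and on the state before a request. Let $n_i$ be the number of cached copies of $c_i$. The origin is uniform, so $\mathbb P(X\le k\mid i)\le(n_i+1)Ar^k/n$. Put $\theta_i=\phi(sp_i)-\log_rA$. If $\theta_i>0$, then $Ar^{\theta_i}=\min\{n,1/(sp_i)\}$ and

$$\mathbb E[X\mid i]\ge\sum_{0\le k<\theta_i}\Big(1-\frac{(n_i+1)Ar^k}{n}\Big)\ge\theta_i-\frac{2n_i}{nsp_i}-2.$$

The last expression is also a lower bound when $\theta_i\le0$. Average over $i$ and use $\sum_in_i\le ns$. ∎

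***Proof of Theorem 4.2.*** For fixed $\lambda>1$, w.h.p. the graph is connected and has diameter at most $R+O(1)$ [16], [17].

To verify (2), run breadth-first search from a node. Suppose level $\ell$ has at most $\beta_\ell r^\ell$ nodes, where $\beta_0=1$. The size of the next level is dominated by a binomial of mean at most $\beta_\ell r^{\ell+1}$. Put $\delta=5r^{-\ell/2}$ and $\beta_{\ell+1}=(1+\delta)\beta_\ell$. By Chernoff's bound, that size exceeds $\beta_{\ell+1}r^{\ell+1}$ with probability at most

$$\exp\Big(-\frac{\delta^2r^{\ell+1}}{2+\delta}\Big)\le e^{-25r/7}\le n^{-3}.$$

Since $\sup_\ell\beta_\ell=6+o(1)$, a union bound over roots and levels gives (2) with $A=7$ w.h.p.

Thus $\sigma,\sigma'=O(1)$. Moreover $x\le2+R\le r$ for large $n$, so $\Phi(s/x)\le\Phi(s)+1$ by (3). Theorem 4.1 and $\Delta\ge\Delta^*$ complete the proof. ∎

## V. Heterogeneous Per-node Cache Size

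### A. Motivation, Challenges and Model

On the ER graphs above, dividing the memory by $x$ costs at most one hop. With bounded degree, it can cost an unbounded number. We now show that this cost is real and that cache sizing does not remove it.

A lower bound cannot ignore the other caches. To show that a copy is evicted quickly, we must show that many requests actually reach its node.

Fix an integer $r\ge2$. The network is a uniformly random simple $(r+1)$-regular graph, with $n(r+1)$ even. Put $M_0=1$ and $M_\ell=(r+1)r^{\ell-1}$ for $\ell\ge1$. Then

$$r^\ell\le M_\ell\le\tfrac32r^\ell,\qquad \sum_{h\le\ell}M_h\le3r^\ell.$$

At most $M_\ell$ nodes lie at distance $\ell$ from a given node, so (2) holds with $A=3$. Counting non-backtracking walks also shows that at most $M_\ell$ routes of length $\ell$ have a given node at a given position.

### B. Main Result

**Theorem 5.1 (Delay on random regular graphs).** *Fix $r\ge2$. W.h.p. the random $(r+1)$-regular graph satisfies the following for all routes, popularities and $s\ge1$, with constants depending only on $r$.*

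1. $\Delta^*=\Phi(s)+O(1)$.
2. *With $b_v=s$, each of LRU, FIFO and RND has $\Delta\le\Phi(s/x)+O(1)$.*
3. *With any sizes $\sum_vb_v\le ns$ chosen independently of the server locations, each of these policies has $\Delta\ge\Phi(s/x)-O(1)$.*

The proof is in Section V-C. The theorem can be read as follows.

*(a)* For these policies, equal sizing is optimal up to $O(1)$ hops among all sizings in part 3.

*(b)* If $x/n\le sp_i\le1$ for all $i$, there is no truncation in (1). With equal sizes,

$$\Delta^*=H_r(p)-\log_rs+O(1),\qquad \Delta=\Delta^*+\log_r(2+\Delta^*)+O(1).$$

***Why $s/x$?*** Informally, a request writes about $x$ copies, one per hop. Copies therefore live about $x$ times less long than they would with one write per request. Yet only the last few copies on a route are likely to be met by another request for that content.

### C. Proof of Theorem 5.1

**Lemma 5.2.** *There are $C>0$ and $\kappa\in(0,1]$, depending only on $r$, such that w.h.p. the graph is connected and*

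$$nf_\ell\ge M_\ell\big(1-75(r^\ell/n)^{1/4}\big)\quad\text{for all }\ell\ge1, \tag{6}$$

$$\mathbb P(|d-R|>z)\le Cr^{-\kappa z}\quad\text{for all }z\ge0. \tag{7}$$

***Proof of (6).*** We use the configuration model. It is simple with probability bounded away from zero, and is then uniform [18]. We may assume $r^\ell\le n/6$, since (6) is otherwise trivial.

Explore from a node $u$, and let $S_l$ be the set of nodes at distance $l$. Stage $l$ pairs, one at a time, the $J_l$ half-edges of $S_{l-1}$ that are still unpaired. Let $Z_l$ count the pairings in this stage that end at an already discovered node. Then

$$J_1=M_1,\qquad |S_l|\ge J_l-2Z_l,\qquad J_{l+1}\ge r|S_l|-Z_l.$$

It follows that $|S_\ell|/M_\ell\ge1-3\sum_{l\le\ell}Z_l/M_l$.

Throughout stage $l$, at most $3r^l\le n/2$ nodes have been discovered. So $Z_l$ is dominated by $\mathrm{Bin}(M_l,6r^l/n)$.

- For stages with $r^l\ge n^{0.6}$, Chernoff's bound gives $Z_l/M_l\le12r^l/n$ w.h.p., simultaneously for all $u$ and $l$.
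- Over the earlier stages, $\sum_lZ_l/M_l$ has mean at most $12n^{-0.4}$. By Markov's inequality, its average over $u$ is at most $n^{-1/4}$ w.h.p.

The average of $|S_\ell|$ over $u$ is $nf_\ell$. Hence $nf_\ell/M_\ell\ge1-72r^\ell/n-3n^{-1/4}$, which implies (6).

***Proof of (7).*** The lower tail follows from (2). For the upper tail we use expansion [19]. There is $\gamma=\gamma(r)>0$ such that, w.h.p., every set $S$ with $|S|\le n/2$ has at least $\gamma|S|$ outside neighbors. In particular the graph is connected.

Let $S$ have at least $\varepsilon n$ nodes, and let $S'$ be the set of nodes at distance more than $z$ from it. Within $z_0=z_0(\varepsilon,\gamma)$ steps, $S$ grows beyond $n/2$ nodes. For integers $z\ge z_0$, the $(z-z_0)$-neighborhood of $S'$ therefore has fewer than $n/2$ nodes. This gives $|S'|\le n(1+\gamma)^{z_0-z}$.

By (6), there are $\ell_0\le R$ and $\varepsilon=\varepsilon(r)>0$ with $f_{\ell_0}\ge2\varepsilon$. The set $W$ of nodes $u'$ with $|\mathcal B(u',\ell_0)|\ge\varepsilon n$ thus has at least $\varepsilon n$ members. If $u'$ is the member of $W$ nearest to $u$, then

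$$\operatorname{dist}(u,w)\le\operatorname{dist}(u,W)+\ell_0+\operatorname{dist}(w,\mathcal B(u',\ell_0)).$$

For independent uniform $u$ and $w$, the first and last terms have exponential tails by the previous paragraph. ∎

Fix a graph satisfying Lemma 5.2. By (7), $\sigma=O(1)$, so parts 1 and 2 follow from Theorem 4.1. It remains to prove part 3. By (3), we may assume $x\ge10$.

***A test request.*** Let each node issue requests as a Poisson process of rate one. This does not change the law of the request sequence. Fix a time $\tau\ge s$ and draw an independent test request $(u,c_i)$, with route $v_0,\dots,v_d$. Let $X$ be the delay that it would have at time $\tau$.

The expected total delay accumulates at rate $n\,\mathbb EX$, while requests arrive at rate $n$ and have bounded delay. So $\Delta$ is the long-run time average of $\mathbb EX$, and it suffices to bound $\mathbb EX$ uniformly in $\tau\ge s$.

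Put $k_j=\lfloor\phi(sp_j/x)\rfloor$. For an integer $g\ge1$, write $k=k_i-g$. Let $E_g$ be the event that $0\le k<d$ and $v_k$ holds $c_i$ at time $\tau$. If $X<\min\{k_i,d\}$, then $E_g$ occurs with $g=k_i-X$. Since $k_i\le R$,

$$X\ge k_i-(R-d)^+-\sum_{g\ge1}g\,\mathbf 1_{E_g}.$$

We have $\mathbb Ek_i\ge\Phi(s/x)-1$ and $\mathbb E(R-d)^+=O(1)$. Part 3 therefore follows once we prove

$$\mathbb P(E_g)=O(r^{-\kappa g/32}). \tag{8}$$

***Counting copies.*** If $k_j\ge g$, then $r^{k_j}\le x/(sp_j)$, and so

$$p_jM_{k_j-g}\le\frac{3x}{2s}\,r^{-g}. \tag{9}$$

Condition on the servers and the history up to $\tau$. A copy of $c_j$ at $v$ causes $E_g$ only if $i=j$ and $u$ is at distance $k_j-g$ from $v$. Thus, for any node set $D$ determined by the servers and the history,

$$\mathbb P(E_g,\ v_k\in D)\le\frac{3x\,r^{-g}}{2ns}\ \mathbb E\sum_{v\in D}b_v. \tag{10}$$

Taking $D$ to be all nodes proves (8) when $r^g\ge x^2$.

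Now assume $r^g<x^2$ and put $y=r^{g/4}<\sqrt x$. We may also assume $y\ge6400$, because (8) is trivial for bounded $g$.

***Probes.*** Define

$$T=\frac{sy^2}{x}<s,\qquad \ell=\lceil R-\log_ry\rceil,\qquad m_j=\min\{\ell,\lfloor\phi(sp_j)\rfloor\}.$$

Then $\ell\ge1$ and $n/y\le r^\ell\le rn/y$. Moreover,

$$p_jr^{m_j}\le1/s\ \text{ if } m_j\ge1,\qquad \Lambda:=\sum_jp_jm_j\ge\Phi(s)-1-\log_ry\ge x/2. \tag{11}$$

Call $(\tau-T,\tau]$ the *window*. Consider a request for $c_j$ that is issued in the window and whose route has length exactly $\ell$. We call it a *probe* of each of the first $m_j$ nodes of its route. A probe of $v$ is *blocked* if it is served before reaching $v$.

Let $z=\frac18\log_ry$. By (7), the event $|d-R|>z$ has probability $O(y^{-\kappa/8})$. We bound four further exceptional events, each intersected with $\{0\le k<d,\ |d-R|\le z\}$.

*(i) A request for $c_i$ in the window has $v_k$ on its route.* Condition on $i$ and $w_i$. Let $\nu(v)$ count the origins whose route to $w_i$ contains $v$. The expected number of requests for $c_i$ in the window with $v$ on their route is $Tp_i\nu(v)$.

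Fix a value $h$ of $d$. Each route to $w_i$ contains at most one node at distance $h-k$ from $w_i$, so $\nu$ sums to at most $n$ over these nodes. Each of them equals $v_k$ with probability at most $M_k/n$. By (9), this value of $d$ contributes at most $Tp_iM_k\le\frac32y^{-2}$. There are at most $2z+1$ values, so the probability is $O(y^{-2}\log y)$.

*(ii) At least $b_{v_k}$ probes of $v_k$ are blocked.* Suppose $c_j$ currently has $n_j$ cached copies. A request for $c_j$ is served by a cache before position $h$ only if its origin is within distance $h$ of a copy. By (11), blocked probes, counted once for each probed node, occur at total rate at most

$$\sum_jp_jn_j\sum_{h<m_j}3r^h\le3\sum_j\frac{n_j}{s}\le3n.$$

This holds in every state. Let $D$ be the set of nodes $v$ with at least $b_v$ blocked probes. Then $\mathbb E\sum_{v\in D}b_v\le3nT$, and (10) gives $\mathbb P(E_g,\ v_k\in D)\le\frac92y^{-2}$.

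*(iii) The node $v_k$ lies on few routes or has a large cache.* Let $\rho(v,h)\le M_\ell$ count the routes of length $\ell$ with $v$ at position $h$. Set

$$\Lambda_v=\sum_jp_j\sum_{h<m_j}\frac{\rho(v,h)}{M_\ell}\le\Lambda.$$

Since $\sum_v\rho(v,h)=n^2f_\ell$, inequality (6) shows that the average of $\Lambda-\Lambda_v$ over $v$ is $O(y^{-1/4})\Lambda$. By Markov's inequality, the set

$$Q=\{v:\ \Lambda_v<\Lambda/2\ \text{ or }\ b_v>s\sqrt y\}$$

has $O(y^{-1/4})\,n$ nodes. It does not depend on the servers. Given $i$, the pair $(u,w_i)$ is uniform. So the event $v_k\in Q$ has probability at most

$$\frac{|Q|}{n^2}\sum_{h\le R+z}M_h\le\frac{3r^z|Q|}{n}=O(y^{-1/8}).$$

*(iv) The node $v_k$ is outside $Q$ but is probed by fewer than $sy/20$ distinct contents other than $c_i$.* Fix $v\notin Q$, and let $I_j$ indicate that some request for $c_j$ probes $v$.

Given $w_j$, every such probe has $v$ at the same position $\ell-\operatorname{dist}(v,w_j)$, which must be less than $m_j$. Their number is Poisson with some mean $\mu_j$. This mean is zero if $m_j=0$. Otherwise (11) gives

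$$\mu_j\le Tp_jM_{m_j-1}\le Tp_jr^{m_j}\le T/s\le1.$$

Hence $\mathbb EI_j\ge\frac12\mathbb E\mu_j=\frac{Tp_j}{2n}\sum_{h<m_j}\rho(v,h)$. Summing over $j$,

$$\sum_j\mathbb EI_j\ge\frac T2\cdot\frac{M_\ell}{n}\cdot\Lambda_v\ge\frac{sy^2}{2x}\cdot\frac1y\cdot\frac x4=\frac{sy}{8}.$$

Each $I_j$ depends only on $w_j$ and on the requests issued for $c_j$. The triple $(i,u,w_i)$ determines $v_k$. Conditioning on it leaves the $I_j$ with $j\ne i$ independent, with unchanged laws. Their sum has mean at least $sy/8-1\ge sy/10$ and variance at most its mean. By Chebyshev's inequality, it is below $sy/20$ with probability at most $40/y$.

***Eviction.*** Suppose that none of (i)–(iv) occurs, and write $v=v_k$. At least $sy/20$ distinct contents probe $v$. Fewer than $b_v$ of these probes are blocked, and at most $b_v$ of the contents were cached at $v$ when the window began. Each remaining content causes a miss at $v$. Since $b_v\le s\sqrt y$ and $y\ge6400$, the number of misses at $v$ in the window is at least

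$$sy/20-2b_v\ge sy/40\ge b_v\sqrt y/40\ge 2b_v.$$

No request for $c_i$ reaches $v$ in the window. Under LRU or FIFO, an item that is not requested is gone after $b_v$ misses, so $E_g$ fails. Under RND, $E_g$ requires the slot that held $c_i$ at time $\tau-T$ to escape the next $\lceil sy/40\rceil$ evictions. This has probability at most $e^{-\sqrt y/40}$.

Adding the bounds gives $\mathbb P(E_g)=O(y^{-\kappa/8})$, which is (8). Theorem 5.1 follows. ∎

## VI. Conclusion

We determined, to within a constant number of hops, the delay of equal-sized LRU, FIFO and RND caches on two families of random graphs with random servers. On ER graphs of logarithmic degree above the connectivity threshold, these policies are optimal up to that constant. On random regular graphs of fixed degree, they pay an additional explicit term that server-independent sizing cannot remove. In both families, with constant cache size and $\Theta(n)$ contents, the Zipf threshold for bounded delay is 1, whereas LBND places it at 2.

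Our results do not cover LFU or nonzero download times. They also leave open the delay on the power-law graphs of [1], whose hubs prevent (2) from holding with useful constants.
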